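# A sharp threshold in the Page curve of Gaussian states of hard-core bosons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random fermionic Gaussian states have an entanglement entropy that lies extensively below that of general pure states, whichever sites form the subsystem. We ask whether this remains true when the same states are read, through the Jordan-Wigner transformation, as states of hard-core bosons or spins $\frac12$. For Haar-random Gaussian states at fixed filling $0<n<1$, the answer changes at a sharp threshold. A uniformly random subsystem containing a fraction $f\le\frac12$ of the sites has, on average, the maximal volume law if $f<f_c=\sqrt{n(1-n)}/[1+\sqrt{n(1-n)}]$, and a strictly smaller one if $f>f_c$. Below the threshold we also obtain the constant term of the average von Neumann entropy. At half filling, we find the threshold and the constant term for every subsystem made of blocks of bounded length separated by at least two sites. We also show that, at half filling, the average entropy of the even sites is within a constant of its maximum.

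## I. INTRODUCTION

### A. Two Page curves

The entanglement of highly excited states is usually compared with one of two benchmarks. Consider $N=nV$ particles on $V$ sites and a subsystem $A$ of $V_A=fV$ sites, and let $h(n)=-n\ln n-(1-n)\ln(1-n)$. Building on Refs. [2–4], Bianchi, Hackl, Kieburg, Rigol, and Vidmar [1] showed that general pure states have the average entanglement entropy

$$
V_A\,h(n)+\frac{f+\ln(1-f)}{2}+o(1),\qquad f<\tfrac12, \tag{1}
$$

whereas fermionic Gaussian states have

$$
V_A\,h(n)-\big[f+(1-f)\ln(1-f)\big]V+o(1),\qquad f\le n\le\tfrac12 . \tag{2}
$$

The extensive difference is present at every $f>0$. A difference of this kind is the basis of a proposed diagnostic of integrability [5,6].

### B. Bosons versus fermions

Neither formula depends on which sites make up $A$, and Ref. [1] points out that Eq. (1) applies to hard-core bosons as well. Gaussian states also describe hard-core bosons, but the bosonic and fermionic reduced states differ when $A$ is disconnected [7]. If $A$ has $m$ connected blocks, the two states agree after dephasing the parities of the blocks, so their entropies differ by at most $m\ln2$. The volume law in Eq. (2) therefore survives for $m=o(V)$. What replaces it when the number of blocks is extensive?

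Comb-shaped subsystems have been studied in ground states [8] and in chaotic eigenstates [9]. Replica methods for random Gaussian states have given Rényi versions of the fermionic Page curve [10] and the statistics of Pauli strings [11]. To our knowledge, the question above has not been addressed. We show that the extensive difference vanishes throughout a phase, and we locate the boundary of that phase.

### C. Outline

Section II states the results. Sections III and IV treat the two sides of the threshold, and the calculations are in the appendices.

Several tools are borrowed. The two-copy average uses the known replica symmetry of free fermions [10]. Section III adapts to quantum states the loop expansion of Aizenman, Lebowitz, and Ruelle [12] and small subgraph conditioning [13]. Section IV adapts two ideas from community detection: estimators built from self-avoiding paths [14], and revealing a small fraction of the labels [15]. The dominance of cactus graphs in Appendix B is a known feature of unitarily invariant matrices [16].

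## II. GAUSSIAN STATES OF HARD-CORE BOSONS

### A. Statistical ensemble of states

Let $\hat b_j$ be hard-core boson operators, $\hat n_j=\hat b_j^\dagger\hat b_j$, and $\hat f_j=\prod_{k<j}(-1)^{\hat n_k}\,\hat b_j$. The state $|\psi\rangle$ is the Slater determinant whose one-body density matrix $C_{ij}=\langle\hat f_i^\dagger\hat f_j\rangle$ is a Haar-random projector of rank $N$. This is the ensemble behind Eq. (2).

From now on, $\hat\rho_A$ is the ordinary *bosonic* partial trace over the complement $B$, and $S_A=-\operatorname{Tr}\hat\rho_A\ln\hat\rho_A$. We write $\mathbb E$ for the ensemble average, which includes the average over $A$ when $A$ is random. As $V\to\infty$, the ratios $n$ and $f$ converge to numbers in $(0,1)$, denoted by the same letters. We abbreviate

$$
\nu=n(1-n),\qquad t=1-2n .
$$

Let $\hat\sigma$ be the diagonal product state in which each site is occupied with probability $n$, and let $\langle\cdot\rangle_0$ be its expectation value. Since $\mathbb E\langle\hat n_j\rangle=n$, the entropy deficit is an average relative entropy,

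$$
D(A)=\mathbb E\big[V_Ah(n)-S_A\big]=\mathbb E\operatorname{Tr}\hat\rho_A(\ln\hat\rho_A-\ln\hat\sigma_A). \tag{3}
$$

It is nonnegative and cannot decrease when $A$ is enlarged.

The shape of $A$ enters through

$$
\kappa_M(A)=\frac1V\Big[V_A+4\sum_{\substack{i,j\in A\\ 0<j-i\le M}}t^{\,2d(i,j)}\Big], \tag{4}
$$

where $d(i,j)$ counts the sites of $B$ between $i$ and $j$, and $0^0=1$. We write $\kappa=\lim_{M\to\infty}\lim_{V\to\infty}\kappa_M$.

### B. Average entanglement entropy

**Result 1 (random subsystems).** *Let $A$ be uniformly distributed among the subsets of $V_A$ sites, independently of the state, with $0<f\le\frac12$. Set*

$$
f_c=\frac{\sqrt{n(1-n)}}{1+\sqrt{n(1-n)}}. \tag{5}
$$

*If $f<f_c$, then*

$$
\mathbb E S_A=V_Ah(n)+\frac{f+\ln(1-f)}2+\frac14\ln\Big[(1-f)^2-\frac{f^2}{n(1-n)}\Big]+o(1). \tag{6}
$$

*If $f>f_c$, there is a $c>0$ such that $\mathbb E S_A\le V_Ah(n)-cV$ for large $V$.*

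The first two terms of Eq. (6) are those of general pure states. The Gaussian nature of the state shows only in the third term, which diverges at $f_c$. At half filling, $f_c=\frac13$.

By strong subadditivity, $\mathbb E S_A$ is concave in $V_A$. It is also symmetric under $V_A\to V-V_A$, so above the threshold it is at least $f_ch(n)V-o(V)$. At $f=n=\frac12$ this gives about $0.231V$, compared with $0.193V$ from Eq. (2).

For fixed subsystems, close the chain into a ring. We call the maximal runs of sites in $A$ *blocks*, and those in $B$ *gaps*.

**Result 2 (fixed subsystems at half filling).** *Let $N=V/2$. Suppose that the block lengths $b_i$ are bounded, that every gap has at least two sites, and that*

$$
\kappa=\lim_{V\to\infty}\frac1V\sum_i b_i(2b_i-1) \tag{7}
$$

*exists. If $\kappa<1$, then*

$$
\mathbb E S_A=V_A\ln2+\frac{f+\ln(1-f)}2+\frac14\ln\big[(1-f)(1-\kappa)\big]+o(1). \tag{8}
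$$

*If $\kappa>1$, there is a $c>0$ such that $\mathbb E S_A\le V_A\ln 2-cV$ for large $V$.*

Equation (7) is the limit of Eq. (4) at $t=0$. For a periodic comb with blocks of length $b$ and gaps of length $g\ge2$, the volume law is maximal if $g>2b(b-1)$ and submaximal if $g<2b(b-1)$.

**Result 3 (even sites).** *If $N=V/2$ and $A$ consists of the even sites, then*

$$
\mathbb E S_A\ge\frac V2\ln2-\ln\frac8{\sqrt3}-o(1). \tag{9}
$$

It suffices to prove Result 1 for *Bernoulli subsystems*, in which each site belongs to $A$ independently with probability $f$. Indeed, by monotonicity, the deficit at fixed $V_A$ lies between the Bernoulli deficits at $f-\delta$ and $f+\delta$, up to exponentially small errors. One then lets $\delta\to0$.

For Bernoulli subsystems, $\kappa_M$ converges in probability to $f+4f^2\sum_{m=0}^{M-1}[f+(1-f)t^2]^m$. Hence

$$
\kappa=f+\frac{f^2}{(1-f)\nu}. \tag{10}
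$$

The condition $f<f_c$ is then $\kappa<1$, and the constant terms in Eqs. (6) and (8) are the same function of $f$ and $\kappa$.

## III. BELOW THE THRESHOLD

### A. Second moment

Since $\hat\rho_A$ commutes with the particle number $\hat N_A$, it commutes with $\hat\sigma_A$. Define $\hat L=\hat\sigma_A^{-1}\hat\rho_A$ and $\omega(\cdot)=\mathbb E\langle\cdot\rangle_0$. Then $\omega(\hat L)=1$, and Jensen's inequality gives

$$
D=\omega(\hat L\ln\hat L)\le\ln Q,\qquad Q=\omega(\hat L^2). \tag{11}
$$

The second moment has an exact expression for every $A$. With the Pauli matrices $\tau_1$ and $\tau_3$, let

$$
T_j=\begin{cases}(1-n)+nz^2+2\sqrt\nu\,yz\,\tau_1,& j\in A,\\ (1-n)^2+n^2z^2+2\nu\,xz\,\tau_3,& j\in B.\end{cases} \tag{12}
$$

We show in Appendix A that

$$
Q(A)=\frac{Z(A)}{Z(\emptyset)},\qquad Z(A)=[z^{2N}]\int_{x^2+y^2\le1}\operatorname{tr}(T_1\cdots T_V)\,dx\,dy, \tag{13}
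$$

where $[z^{2N}]$ extracts a coefficient. We also show there that, for $\kappa<1$, both Bernoulli subsystems and those of Result 2 satisfy

$$
\limsup_{V\to\infty}Q\le Q_*=\big[(1-f^2)(1-f)(1-\kappa)\big]^{-1/2}. \tag{14}
$$

For the even sites at half filling, $Q\to8/\sqrt3$, which proves Result 3.

### B. Constant term

To pass from $Q$ to the von Neumann entropy, we find two observables that account for all of $Q_*$. The first is

$$
\hat X=(\hat N_A-nV_A)/\sqrt{\nu V}.
$$

The second is a Hermitian operator $\hat G$ on $A$, constructed in Appendix B 2. It commutes with $\hat X$ and depends on $C$ and on two cutoffs $M$ and $k_0$. Let

$$
v=\sum_{k=1}^{k_0}\frac{f^k+\kappa_M^k}{2k}. \tag{15}
$$

Appendix B 2 shows that the joint distribution of $(\hat X,\hat G)$ converges to a product of normal distributions:

$$
\mathcal N(0,f)\otimes\mathcal N(0,v)\ \text{ in }\omega,\qquad
\mathcal N(0,f-f^2)\otimes\mathcal N(v,v)\ \text{ in }\mathbb E\langle\cdot\rangle . \tag{16}
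$$

The density of the second limit with respect to the first is

$$
\Lambda(X,G)=\frac1{\sqrt{1-f}}\exp\Big[-\frac{X^2}{2(1-f)}+G-\frac v2\Big].
$$

Writing $\mathsf E$ for the average over the first limit, we have

$$
\mathsf E\Lambda^2=\frac{e^v}{\sqrt{1-f^2}},\qquad
\mathsf E\Lambda\ln\Lambda=-\frac{f+\ln(1-f)}2+\frac v2 . \tag{17}
$$

As the cutoffs are removed, $v\to-\frac12\ln[(1-f)(1-\kappa)]$, so that $\mathsf E\Lambda^2\to Q_*$.

Set $\Lambda_R=\min(\Lambda,R)$ and $\hat\Phi=\Lambda_R(\hat X,\hat G)$. Since $\omega(\hat L\hat\Phi)=\omega(\hat\Phi\hat L)=\mathbb E\langle\hat\Phi\rangle$, Eqs. (14) and (16) give

$$
\limsup_{V\to\infty}\omega\big[(\hat L-\hat\Phi)^2\big]\le Q_*-\mathsf E\Lambda^2+\mathsf E(\Lambda-\Lambda_R)^2. \tag{18}
$$

The right-hand side becomes arbitrarily small if we choose first $M$ and $k_0$, and then $R$, large.

In each sector of $\hat N_A$, the state $\hat\sigma_A$ is a multiple of the identity. By the Hoffman-Wielandt inequality, the ordered eigenvalues $l_i$ of $\hat L$ and $\phi_i$ of $\hat\Phi$ in that sector obey $\sum_i(l_i-\phi_i)^2\le\operatorname{Tr}(\hat L-\hat\Phi)^2$. Moreover, for $l,\phi\ge0$,

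$$
|l\ln l-\phi\ln\phi|\le\text{const}\,\big[\,|l-\phi|^{1/2}+|l-\phi|(1+l+\phi)\big].
$$

Both $\omega(\hat L^2)$ and $\omega(\hat\Phi^2)$ are at most $Q_*+o(1)$. The Cauchy-Schwarz inequality therefore shows that $D-\omega(\hat\Phi\ln\hat\Phi)$ is small whenever Eq. (18) is small.

Finally, $\omega(\hat\Phi\ln\hat\Phi)\to\mathsf E\Lambda_R\ln\Lambda_R$. Removing the cutoffs and using Eq. (17), we obtain

$$
D\to-\frac{f+\ln(1-f)}2-\frac14\ln\big[(1-f)(1-\kappa)\big].
$$

This proves Eqs. (6) and (8).

## IV. ABOVE THE THRESHOLD

The remaining claims of Results 1 and 2 follow from a criterion that holds at any filling and for any shape. *For $M\ge1$ and $\kappa_0>1$, there is a $c=c(n,M,\kappa_0)>0$ such that, for large $V$ and every $A$,*

$$
\kappa_M(A)\ge\kappa_0\quad\Longrightarrow\quad D(A)\ge cV. \tag{19}
$$

The idea is to reveal the Jordan-Wigner strings of $\epsilon V$ sites, at an entropy cost of at most $\epsilon V\ln2$. Above the threshold, this information is amplified into correlations whose strength does not depend on $\epsilon$.

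### A. Revealing a few strings

Let $\delta=(\kappa_0-1)/(2+8M)$. Split $A$ into its rightmost $m=\lfloor\delta V\rfloor$ sites, $A''$, and the rest, $A'$. Removing the last site of a set lowers $V\kappa_M$ by at most $1+4M$, so

$$
\kappa'=\kappa_M(A')\ge\frac{1+\kappa_0}2>1 .
$$

Choose a set $A_0\subset A'$ of $\lfloor\epsilon V\rfloor$ *seeds*, with $\epsilon$ small. For each seed $r$, measure the parity $\hat\zeta_r=\prod_{k\in B,\,k<r}(-1)^{\hat n_k}$ and store the outcome in a classical register $\zeta$. These measurements act on $B$ and leave $\hat\rho_A$ unchanged.

Let $\mathcal M$ be the algebra generated by the $\hat\zeta_r$ and the boson operators on $A'$. It contains $\hat f_r$ for every seed. For $\mu\in A''$, the operator $\hat f_\mu$ commutes with the parity-even elements of $\mathcal M$ and anticommutes with the odd ones.

Since $\zeta$ is classical, $S_A\le S_{A\zeta}$. Strong subadditivity and subadditivity then give

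$$
S_A\le\sum_{j\in A}S_j+|A_0|\ln2-\sum_{\mu\in A''}I(\mu:A'\zeta), \tag{20}
$$

where $I$ is the mutual information. Define

$$
\eta=\mathbb E\sup_{\hat Y\in\mathcal M,\ \|\hat Y\|\le1}\big|\langle(\hat n_\mu-n)\hat Y\rangle\big|. \tag{21}
$$

Unitary rotations of the fermionic modes in $A''$ preserve the ensemble and commute with $\mathcal M$. Hence $\eta$ does not change if $\hat n_\mu$ is replaced by the occupation of any normalized combination of those modes.

Pinsker's inequality and $\mathbb E|\langle\hat n_\mu\rangle-n|\to0$ give $\mathbb E\,I(\mu:A'\zeta)\ge\eta^2/2-o(1)$. Concavity gives $\mathbb E S_j\le h(n)$. Equation (20) thus implies

$$
\frac{D(A)}V\ge\frac{\delta\,\eta^2}2-\epsilon\ln2-o(1). \tag{22}
$$

### B. Amplification

In Appendix B 3 we construct, for each $\mu\in A''$, an odd operator $\hat O_\mu\in\mathcal M$, depending on $C$, such that for large $V$

$$
\operatorname{Re}\mathbb E\langle\hat f_\mu^\dagger\hat O_\mu\rangle\ge1,\qquad
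\mathbb E\langle\hat O_\mu^\dagger\hat O_\mu+\hat O_\mu\hat O_\mu^\dagger\rangle\le K. \tag{23}
$$

The constant $K$ depends on $n$, $M$, and $\kappa_0$, but *not on $\epsilon$*.

We first make these operators bounded. Write the polar decomposition $\hat O=\hat U|\hat O|$, and let $\hat P$ project onto $|\hat O|>K$. The even projector $\hat U\hat P\hat U^\dagger$ commutes with $\hat f_\mu$ and is at most $\hat O\hat O^\dagger/K^2$. By the Cauchy-Schwarz inequality,

$$
\big|\langle\hat f_\mu^\dagger\hat U\hat P\,(|\hat O|-K)_+\rangle\big|\le\frac1K\sqrt{\langle\hat O\hat O^\dagger\rangle\langle\hat O^\dagger\hat O\rangle}.
$$

The average of the right-hand side is at most $\frac12$. The odd contraction $\hat O_\mu'=\hat U\min(|\hat O_\mu|/K,1)$ therefore satisfies

$$
\operatorname{Re}\mathbb E\langle\hat J_\mu\rangle\ge\frac1{2K},\qquad \hat J_\mu=\hat f_\mu^\dagger\hat O'_\mu .
$$

For $\mu\neq\mu'$, we have $\hat J_\mu^\dagger\hat J_{\mu'}=-\hat f_{\mu'}^\dagger\hat f_\mu\,\hat O_\mu'^\dagger\hat O'_{\mu'}$. The hopping operator is a combination of occupations:

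$$
\hat f_{\mu'}^\dagger\hat f_\mu=\frac12\sum_{k=0}^3\mathrm i^k(\hat c_k^\dagger\hat c_k-n),\qquad \hat c_k=\frac{\hat f_\mu+\mathrm i^k\hat f_{\mu'}}{\sqrt2}.
$$

It follows that $|\mathbb E\langle\hat J_\mu^\dagger\hat J_{\mu'}\rangle|\le2\eta$. With $\hat J=\sum_\mu\hat J_\mu$,

$$
\frac{m^2}{4K^2}\le\mathbb E\langle\hat J^\dagger\hat J\rangle\le m+2m^2\eta .
$$

Thus $\eta\ge1/(8K^2)-o(1)$, and Eq. (22) becomes

$$
\frac{D(A)}V\ge\frac{\delta}{128K^4}-\epsilon\ln2-o(1).
$$

A sufficiently small $\epsilon$ proves Eq. (19).

## V. SUMMARY AND OUTLOOK

### A. Summary

For Gaussian states of hard-core bosons, the volume-law coefficient depends on the shape of the subsystem. The table collects the half-filled cases.

| Subsystem ($f\le\frac12$) | Bounded deficit | Extensive deficit |
|---|---|---|
| One interval [1] | never | every $f>0$ |
| Random sites | $f<\frac13$ | $f>\frac13$ |
| Comb with blocks $b$ and gaps $g\ge2$ | $g>2b(b-1)$ | $g<2b(b-1)$ |
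| Even sites | always | never |

The entropy of a fragmented subsystem can therefore fail, at leading order, to distinguish Gaussian states from general ones. This does not conflict with Refs. [5,6], which use contiguous subsystems.

### B. Outlook

We have not determined the volume-law coefficient above the threshold, the behavior exactly at $\kappa=1$, or the exact constant for the even sites. For fixed subsystems away from half filling, we have proved only the implication (19). It is also open whether eigenstates of local integrable Hamiltonians, such as the XX and XXZ chains, have a similar threshold.

## APPENDIX A: SECOND MOMENT

### 1. Transfer matrix

Two copies of $|\psi\rangle$ form a state of $2N$ fermions with two flavors. This state lies in the irreducible representation of $\mathrm U(V)$ whose Young diagram has two columns of length $N$. By Schur's lemma, $\mathbb E(|\psi\rangle\langle\psi|)^{\otimes2}$ is proportional to the projector $\hat\Pi$ onto that representation.

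Skew Howe duality [17] states that the Fock space over $\mathbb C^V\otimes\mathbb C^2$ is a multiplicity-free sum of products of $\mathrm U(V)$ and $\mathrm U(2)$ representations with mutually transposed diagrams. Hence $\hat\Pi$ projects onto the $\mathrm{SU}(2)$ flavor singlets with $2N$ particles. Since $\hat\sigma^{\otimes2}$ is constant on this space,

$$
Q(A)\propto\operatorname{Tr}\big[\hat\Pi\ \mathrm{Swap}_A\ (\hat\sigma_A^{1/2}\otimes\hat\sigma_B)^{\otimes2}\big]. \tag{A1}
$$

The prefactor does not depend on $A$ and is fixed by $Q(\emptyset)=1$. Empty, singly occupied, and doubly occupied sites have weights $1-n,\sqrt\nu,n$ in $A$, and $(1-n)^2,\nu,n^2$ in $B$.

Fix the doubly occupied sites and the singly occupied sites $j_1<\dots<j_{2k}$. Let $I_1$ and $I_2$ be the occupied sets of the two copies, so that $k$ single sites have each flavor. Ordering the creation operators by site instead of by flavor gives the sign $(-1)^{\#\{(i,j)\in I_1\times I_2:\ i>j\}}$.

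Pairs involving a given double site and a single site contribute, modulo 2, $k$ plus the number of single sites to its left. This does not depend on the flavors. The flavor-dependent part of the sign is therefore $\prod_{j_p\in I_1}(-1)^p$. In the site-ordered basis, the swap acts on the flavors as $\prod_{j_p\in A}(-1)^p\tau_1^{(p)}$.

On the same space, $\hat\Pi=\int_{\mathrm{SU}(2)}u^{\otimes2k}du$. Write $\operatorname{tr}u=2x$ and $\operatorname{tr}(u\tau_1)=2\mathrm iy$. The point $(x,y)$ is uniform in the unit disk. The integral vanishes unless the numbers of single sites in $A$ and $B$ are even, say $2q$ and $2q'$. The integrand is then

$$
(2x)^{2q'}(2\mathrm iy)^{2q}\prod_{j_p\in A}(-1)^p=(2x)^{2q'}(2y)^{2q}(-1)^w,
$$

where $w$ counts the pairs in which a single site of $B$ precedes a single site of $A$. Here we used $\sum_{j_p\in A}p=q(2q+1)+w$.

The sign $(-1)^w$ is half the trace of the ordered product with $\tau_1$ on the single sites of $A$ and $\tau_3$ on those of $B$. Summing over occupations gives Eq. (13).

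### 2. Bernoulli subsystems

The average of $T_j$ has eigenvalues $p_0\pm p_1rz+p_2z^2$, where

$$
p_0=f(1-n)+(1-f)(1-n)^2,\quad p_1=2(1-f)\nu,\quad p_2=fn+(1-f)n^2,
$$

$$
r^2=x^2+\theta y^2,\qquad\theta=\frac{f^2}{(1-f)^2\nu}.
$$

Note that $1-\kappa=(1-f)(1-\theta)$.

The numbers $p_0,p_1,p_2$ are the probabilities of a step in $\{0,1,2\}$ with mean $2n$ and variance $2\nu(1+f)$. Take $V$ independent steps, with sum $\Sigma$, of which $J$ are equal to 1. The averaged $Z(A)$ is twice the expectation of $\mathbf 1_{\Sigma=2N}\int r^J\,dx\,dy$.

For $\theta<1$, polar coordinates and Laplace's method give

$$
\int r^J\,dx\,dy\sim2\sqrt{2\pi}\,J^{-3/2}(1-\theta)^{-1/2}.
$$

Deviations of $J/V$ from $p_1$ are exponentially unlikely, and the local central limit theorem gives $\Pr(\Sigma=2N)\sim[4\pi\nu(1+f)V]^{-1/2}$. Dividing by the same expression at $f=0$, we find

$$
Q\to(1+f)^{-1/2}(1-f)^{-3/2}(1-\theta)^{-1/2}=Q_* .
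$$

### 3. Fixed subsystems at half filling

Extract the coefficient by integrating over $z=e^{\mathrm i\varphi}$, and set $s=\cos\varphi$. After cancelling powers of $z$, the matrices are $s+y\tau_1$ on $A$ and $(s+x\tau_3)/2$ on $B$. By symmetry we may take $|\varphi|\le\pi/2$ and $x\ge0$.

The modulus of the trace is bounded by a product with one factor for each gap and each block. A gap contributes the sum of the moduli of its two diagonal entries. For $g\ge2$, this is

$$
\Big|\frac{s+x}2\Big|^g+\Big|\frac{s-x}2\Big|^g\le\Big(\frac{s^2+x^2}2\Big)^{g/2}\le e^{-\frac g4(\sin^2\varphi+1-x^2)}. \tag{A2}
$$

A block contributes the largest modulus of an entry of $(s+y\tau_1)^b$. Because $\binom b{2k}\le\binom b2^k/k!$, this is at most $\exp[\binom b2y^2]$. For $|y|\le s$, it is also at most $s^b\exp[\binom b2y^2/s^2]$.

We have $\sum_i\binom{b_i}2=[\kappa-f+o(1)]V/4$ and $y^2\le1-x^2$. The first block bound therefore shows that the integrand is at most

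$$
\exp\Big\{-\frac V4\big[(1-f)\sin^2\varphi+(1-\kappa-o(1))(1-x^2)\big]\Big\}. \tag{A3}
$$

Rescale $\varphi=\alpha/\sqrt V$, $y=\beta/\sqrt V$, and $x=1-\xi/V$. The limiting domain is $\xi\ge\beta^2/2$, and Eq. (A3) provides an integrable majorant. By the second block bound, the pointwise upper limit of the integrand is at most

$$
\exp\Big[-\frac{1+f}4\alpha^2-\frac{1-f}2\xi+\frac{\kappa-f}4\beta^2\Big]. \tag{A4}
$$

For $A=\emptyset$, the integrand converges to Eq. (A4) with $f=\kappa=0$. The ratio of the two integrals is $Q_*$, which proves Eq. (14).

### 4. Even sites

The two-site transfer matrix has eigenvalues

$$
\tfrac12\Big[s^2\pm\sqrt{s^2(x^2+y^2)-x^2y^2}\Big].
$$

They are symmetric under $x\leftrightarrow y$, so the integral over $x\ge0$ is twice that over $|y|\le x$. In the latter region, nonreal eigenvalues have modulus at most $\frac12$, and real ones have modulus at most $1-\frac12\sin^2\varphi-\frac18(1-x^2)$. Dominated convergence applies again.

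The rescaled integrand tends to $e^{-3\alpha^2/8-\xi/4}$, which is Eq. (A4) at $f=\kappa=\frac12$. Hence $Q\to2\cdot4/\sqrt3$.

## APPENDIX B: LOOPS AND PATHS

Throughout this appendix, $V\to\infty$ with all cutoffs and lengths fixed. The error terms are uniform in $A$.

### 1. Legs, links, and Haar averages

A *leg* is a pair $a=(j,\pm)$, with $\hat F_{(j,+)}=\hat f_j^\dagger$ and $\hat F_{(j,-)}=\hat f_j$. Let

$$
\Delta_{aa'}=\langle\hat F_a\hat F_{a'}\rangle-\langle\hat F_a\hat F_{a'}\rangle_0 .
$$

This antisymmetric matrix vanishes for legs of equal sign, and $\Delta_{(i,+)(j,-)}=(C-n)_{ij}$.

Colons denote normal ordering with respect to $\hat\sigma$: in a product of distinct legs, an on-site pair $\hat f_j^\dagger\hat f_j$ is replaced by $\hat n_j-n$. These monomials form a basis of operators. The nonconstant ones have zero mean in $\hat\sigma$, while Wick's theorem gives

$$
\langle{:}\hat F_{a_1}\cdots\hat F_{a_{2r}}{:}\rangle=\operatorname{Pf}(\Delta_{a_ia_j}). \tag{B1}
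$$

A *link* $e=(a,a')$ is an ordered pair of distinct legs on sites of $A$ at distance at most $M$. The two sites may coincide. The support of the link is the closed interval between them, and $d(e)$ is the number of sites of $B$ in it. The operator

$$
\hat\Xi_e={:}\hat F_a\hat F_{a'}{:}\prod_{k\in B\cap\operatorname{supp}e}(-1)^{\hat n_k}
$$

is a bosonic operator on $A$, because the product cancels the part of the string that lies in $B$. From $(-1)^{\hat n_k}=t-2(\hat n_k-n)$, we get

$$
\hat\Xi_e=t^{d(e)}{:}\hat F_a\hat F_{a'}{:}+\text{monomials with at least four legs}. \tag{B2}
$$

Also, $\langle\hat\Xi_e^\dagger\hat\Xi_e\rangle_0$ is the product of a factor $n$ for each minus leg and a factor $1-n$ for each plus leg.

For a given sign of $a$, Eq. (4) yields

$$
\frac1V\sum_e t^{2d(e)}=\begin{cases}(\kappa_M+f)/2,&a'\text{ of the opposite sign},\\(\kappa_M-f)/2,&a'\text{ of the same sign}.\end{cases} \tag{B3}
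$$

We need two standard facts about $C$.

(i) Any fixed set of entries of $\sqrt{V/\nu}\,(C-n)$ converges, with all moments, to GUE entries of unit variance. Indeed, a fixed corner of $C$ is distributed as $(W_1+W_2)^{-1/2}W_1(W_1+W_2)^{-1/2}$, with independent Wishart matrices having $N$ and $V-N$ degrees of freedom. The central limit theorem gives convergence in distribution, and concentration of the Haar measure controls the moments.

(ii) The Weingarten calculus [18] gives

$$
\mathbb E\prod_{k=1}^m(C-n)_{i_kj_k}=\sum_{\pi\in S_m}\prod_k\delta_{j_k,\,i_{\pi(k)}}\ V^{\#\pi-m}\Big[\prod_r\chi_r+O(V^{-2})\Big]. \tag{B4}
$$

Here $\#\pi$ is the number of cycles of $\pi$, and $r$ runs over their lengths. The $\chi_r$ are the free cumulants of the spectrum of $C-n$, with $\chi_1=0$ and $\chi_2=\nu$.

### 2. Loops: proof of Eq. (16)

A *loop* $\gamma$ of length $k$ is a cyclic sequence of links $e_i=(a_i,a_i')$, taken up to rotation and reversal. The supports must be more than $M$ apart, and $a_i'$ and $a_{i+1}$ must have opposite signs. Define

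$$
\hat\Xi_\gamma=\prod_i\hat\Xi_{e_i},\qquad W_\gamma=-\prod_it^{d(e_i)}\Delta_{a_i'a_{i+1}},
$$

$$
\hat G=\sum_{k\le k_0}\nu^{-k}\sum_{|\gamma|=k}(W_\gamma-\mathbb EW_\gamma)^*\ \hat\Xi_\gamma . \tag{B5}
$$

The number $W_\gamma$ is the term of $\langle\hat\Xi_\gamma\rangle$ in Eqs. (B1) and (B2) that contracts consecutive links. Each summand conserves the particle number, and its adjoint is the summand of a loop $\gamma^\dagger$. Hence $\hat G$ is Hermitian and commutes with $\hat X$.

*Power counting.* Expand a monomial in $\hat X$ and $\hat G$. We call its links, and the sites coming from $\hat X$, *objects*. Each object carries a factor of order $V^{-1/2}$. Group the objects into clusters connected by overlapping supports, and expand the operator on each cluster in normal-ordered monomials. We call the legs of the chosen monomials *state legs*.

A cluster has $O(V)$ possible positions. If it has $q$ objects and $2r$ state legs, it contributes at order $V^{1-(q+r)/2}$, by Eq. (B1) and fact (i). Since $q=1$ forces $r\ge1$, only two kinds of clusters survive:

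- two objects and no state legs;
- one object and two state legs, which does not occur in $\omega$.

Their total is $O(1)$, so we may replace $\Delta$ by its Gaussian limit.

*Pairings.* In the Gaussian limit, each entry must be paired with its complex conjugate. The subtraction in Eq. (B5) removes pairings within one loop. Therefore, at each link of $\gamma$, the adjacent entries are paired with those of the other object in the cluster, or with those of the state legs. Each entry joins consecutive links, so the same partner continues around the loop. Thus $\gamma$ is paired either with a loop $\gamma^\dagger$ or with the term $W_\gamma$ of the state.

We have $\operatorname{Var}W_\gamma\simeq(\nu/V)^k\prod_it^{2d(e_i)}$ and $\langle\hat\Xi_\gamma^\dagger\hat\Xi_\gamma\rangle_0=\nu^k$. Both possibilities therefore have the weight

$$
\sum_{k\le k_0}\frac1{V^k}\sum_{|\gamma|=k}\prod_it^{2d(e_i)}\ \to\ \sum_{k\le k_0}\frac1{2k}\operatorname{tr}\left[\frac12\begin{pmatrix}\kappa_M+f&\kappa_M-f\\\kappa_M-f&\kappa_M+f\end{pmatrix}\right]^k=v .
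$$

Here we used Eq. (B3). The requirement that supports be separated changes such sums only by $O(1/V)$.

The sites coming from $\hat X$ can now pair only among themselves. Two coinciding sites give the weight $f$. In $\mathbb E\langle\cdot\rangle$, two distinct sites can also pair through the Pfaffian term $-|C_{ij}|^2$, which gives $-f^2$.

These pairing rules generate the moments of the two laws in Eq. (16). Normal laws are determined by their moments, so Eq. (16) follows. For Bernoulli subsystems, condition on $A$ and use bounded convergence.

### 3. Paths: proof of Eq. (23)

A *path* $\gamma$ starts with the leg $a_0'=(\mu,+)$, continues with $\ell$ links $e_i=(a_i,a_i')$ in $A'$, and ends with a leg $a_{\ell+1}$ on a seed. Its objects, the links and the seed, must be more than $M$ apart. Again $a_i'$ and $a_{i+1}$ have opposite signs. Set

$$
W_\gamma=\prod_{i=1}^\ell t^{d(e_i)}\prod_{i=0}^\ell\Delta_{a_i'a_{i+1}},\qquad
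\hat O=\nu^{-\ell-1}\sum_\gamma W_\gamma^*\ \hat\Xi_{e_1}\cdots\hat\Xi_{e_\ell}\hat F_{a_{\ell+1}}. \tag{B6}
$$

This is an odd element of $\mathcal M$.

*First moment.* There are $O(V^{\ell+1})$ paths, and each term of $\mathbb E\langle\hat f_\mu^\dagger\hat O\rangle$ contains at least $2\ell+2$ entries of $\Delta$. Only the leading terms of Eq. (B2) survive, and fact (i) applies. The entries of $W_\gamma^*$ cannot pair with each other, so they select the Pfaffian term $W_\gamma$. By Eq. (B3),

$$
\mathbb E\langle\hat f_\mu^\dagger\hat O\rangle=\epsilon\kappa'^{\,\ell}+o(1). \tag{B7}
$$

*Second moment: reduction to cactus graphs.* Expand $\langle\hat O^\dagger\hat O\rangle$ over pairs of paths and form clusters as before. A cluster is either *single*, with one object, or *double*, with one object from each path.

Each term of Eq. (B1) defines a connected multigraph whose vertices are $\mu$ and the $p$ clusters. Its $E$ edges are the entries of $\Delta$. We call an edge a *path edge* if it comes from a coefficient $W_\gamma$, and a *state edge* if it comes from the Pfaffian. There are finitely many patterns, each with $O(V^p)$ placements.

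Equation (B4) decomposes the edges into $\#\pi$ closed trails, so a pattern contributes $O(V^{p+\#\pi-E})$. Edge-disjoint closed trails are linearly independent in the cycle space of the graph over $\mathbb Z_2$, which has dimension $E-p$. A pattern therefore survives only if its trails form a basis of that space.

In that case every simple cycle is a union of trails, and so is itself a trail. Every edge then lies on exactly one simple cycle, which means that the graph is a cactus. Cycles of length one drop out because $\chi_1=0$.

*The surviving graphs.* Root the cactus at $\mu$. Every other vertex has one parent cycle and possibly some child cycles. The two paths are self-avoiding and together visit all vertices. Hence every child cycle is entered by a path, and that path never returns.

A single vertex is visited by only one path, so it has at most one child cycle. If it is a seed, it has one path edge and one state edge. If it is a link, it has two path edges and at least two state legs. It must then have degree exactly four, with its outgoing path edge in the child cycle. In both cases, its two edges in the parent cycle are the incoming path edge and a state edge.

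Now consider any cycle.

- Suppose it is the parent of a double vertex. The two paths reach that vertex along the two arcs, so the cycle has no state edge. An interior vertex of an arc would be single and would require one. The cycle therefore consists of two path edges.
- Otherwise, each path that enters it stops following it after one step. It is then either a 2-cycle with one path edge and one state edge, or a triangle with one edge from each path and one state edge.

The graph thus consists of a common stem of $j$ double vertices, followed by two tails of $\ell+1-j$ single vertices each. All cycles have length two, except possibly for one triangle at the fork.

*Weights.* A 2-cycle identifies the legs of its two entries and has weight $\nu/V$. At each stem vertex other than the last, the two links therefore coincide and there are no state legs. Such a vertex contributes $t^{2d(e)}\langle\hat\Xi_e^\dagger\hat\Xi_e\rangle_0$. Since $a_i'$ and $a_{i+1}$ have opposite signs, these expectation values supply one factor $\nu$ per stem step, up to a bounded factor at the ends.

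A link in a tail contributes $t^{2d(e)}$ by Eq. (B2), and its outgoing 2-cycle fixes the assignment of its two state legs.

The powers of $\nu$ cancel the normalization in Eq. (B6). By Eq. (B3), summing over each of these links gives at most $\kappa'$, and summing over each seed gives at most $\epsilon$. The fork gives a factor bounded in terms of $n$ and $M$. Hence

$$
\mathbb E\langle\hat O^\dagger\hat O\rangle\le c_1(n,M)\Big[\epsilon\kappa'^{\,\ell}+\epsilon^2\sum_{j=0}^{\ell}\kappa'^{\,2\ell-j}\Big]+o(1), \tag{B8}
$$

where the first term is the case $j=\ell+1$. The same bound holds for $\hat O\hat O^\dagger$, since reversing the order only exchanges the leg factors $n$ and $1-n$.

Finally, choose $\ell$ with $\epsilon[(1+\kappa_0)/2]^\ell\ge1$ and set $\hat O_\mu=2\hat O/(\epsilon\kappa'^{\,\ell})$. Equations (B7) and (B8) give Eq. (23) with

$$
K=8c_1\Big[1+\frac{\kappa_0+1}{\kappa_0-1}\Big]+1,
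$$

which does not depend on $\epsilon$.
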